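# A Sharp Worst-Case Sampling Threshold for Neyman-Scott Processes with Finitely Many Templates

Claude

*Autonomous unpublished manuscript*

## Abstract

Neyman-Scott processes (NSPs) explain a point pattern as a superposition of clusters, and Wang, Degleris, Williams and Linderman gave a collapsed Gibbs sampler for their posterior. We determine how far such an algorithm can be improved when the impulse responses come from a finite list of templates. Fix any weight distribution and an expected number $\ell$ of latent events per template, and let the templates and data be the input. If the number of points emitted by one template has a log-concave prior distribution, a collapsed Gibbs sampler mixes in polynomial time on every input. Otherwise, no polynomial-time sampler exists unless NP = RP, and Gibbs and split-merge samplers unconditionally take exponential time in the worst case.

For gamma weights with shape $\alpha$ and rate $\beta$, the tractable region is $\ell\alpha(\beta/(1+\beta))^\alpha\ge 1+\alpha$, and the original sampler, with random scan, mixes in polynomial time throughout it. For constant weights $w$ the region is $\ell\ge e^w$. For weights with no exponential moment it is empty. Below an explicit event rate, the lower bounds extend to a continuous-time model of neural sequences with many sequence types.

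## 1 Introduction

A point pattern often has several competing explanations. A group of spikes may come from unrelated bursts or from one sequence that recruits many neurons. A group of documents may concern several minor events or one major event. Bayesian inference must weigh these explanations, and its cost depends on how hard it is to move between them.

Consider $M$ neurons that each fire twice. Each pair of spikes could be local to its neuron, or a shared drive could be responsible for many spikes at once. Suppose that assigning one spike of a pair to the shared drive makes it attractive to assign the other as well. For large $M$, the posterior can then have one mode with the drive off, another with it on, and almost no mass between them. Networks of such switches can encode hard combinatorial problems. The question is which priors allow a switch to be built.

Neyman-Scott processes [1] are a natural setting for this question. Wang et al. [2] connected NSPs with gamma weights to Bayesian nonparametric mixtures and derived a collapsed Gibbs sampler. Apart from likelihood terms, their update places a point in a cluster of size $j$ with weight $j+\alpha$, and in a new cluster with a constant weight. They demonstrated its performance empirically, and used split-merge moves and annealing when new clusters were rarely created. They gave no bound on its mixing time.

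Some complexity results are available for related models. For Gaussian mixtures, Tosh and Dasgupta proved slow mixing of a collapsed Gibbs sampler [3] and worst-case hardness of sampling [4]. Kumar et al. [5] give a polynomial-time sampler for large samples drawn from a high-dimensional Gaussian mixture. Closest to our work, Sontag and Roy [6] study Dirichlet mixtures of known topics. They note that the posterior of the proportions is log-concave when the Dirichlet parameter is at least one, and they prove hardness when it is extremely small. Continuous log-concavity cannot locate the boundary for an NSP, because the total weight of a Poisson number of events always has an atom at zero.

Here, we show that the boundary is set by log-concavity of the *count* distribution. For NSPs with finitely many templates, this classifies the worst-case complexity of sampling for every weight distribution and every rate. One violated inequality, however slight, makes sampling hard (Theorem 1). If none is violated, collapsed Gibbs sampling mixes in polynomial time (Theorem 2). For gamma weights, the threshold is where a new cluster of a given template receives the same weight as an existing singleton (Corollary 3). Thus, within this model class and unless NP = RP, no algorithm is efficient for a larger set of gamma priors than the sampler of [2].

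## 2 Neyman-Scott Processes with Finitely Many Templates

In an NSP, each latent event has a weight and a normalized impulse response. We call the latter its *template*.

**Assumption 1.** There are $K$ templates $p_1,\dots,p_K$, each a probability density on the space of locations and marks. Template $k$ has $\mathrm{Po}(\ell_k)$ latent events, where $\ell_k>0$. Their weights are drawn from a distribution $\rho$ on $(0,\infty)$. All these variables are independent.

For example, a template may be a sequence type with a discretized onset time, or a dispersal kernel centered on a pixel. The number $K$ may be arbitrarily large, and templates may overlap arbitrarily.

Let $G$ denote the latent events, and let $W_k$ be the total weight of those with template $k$. Given $G$, the data $\{(x_n,y_n)\}_{n=1}^N$ form a Poisson process with intensity $\lambda_0+\sum_kW_kp_k$. The background $\lambda_0$ and all hyperparameters are fixed. Template $k$ emits $j$ points with prior probability

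$$a_k(j)=\mathbb E\big[e^{-W_k}W_k^j\big]/j!\;>0. \tag{1}$$

This *count distribution* is log-concave if $a_k(j)^2\ge a_k(j-1)a_k(j+1)$ for all $j\ge1$.

### 2.1 The posterior distribution over partitions

Set $A_{nk}=p_k(x_n,y_n)$ and $A_{n0}=\lambda_0(x_n,y_n)$, and assume that no row of $A$ vanishes. The posterior depends on the data only through $A$, and it is unchanged when $A$ is multiplied by a constant. Without background, every nonnegative matrix is realizable up to such a constant. Scale its column sums to at most one, put $x_n=n-\frac12$, let $p_k=A_{nk}$ on $[n-1,n)$, and place the remaining mass on $[N,N+1]$.

The likelihood contains the factor $e^{-\sum_kW_k}$. Absorbing it into the prior gives a probability law $Q$, under which the weights of template $k$ form a Poisson process with intensity

$$\tau_k(dw)=\ell_ke^{-w}\rho(dw).$$

Let $\Lambda_k$ be the total mass of $\tau_k$, and let $\kappa_k(j)=\int w^j\tau_k(dw)$. Write $\mu_k$ for the law of $W_k$ under $Q$. Its moments are

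$$f_k(j)=j!\,a_k(j)/a_k(0).$$

We treat the background as template $0$, with $W_0=1$, $f_0(j)=1$ and the log-concave sequence $a_0(j)=e^{-1}/j!$.

Let $z_n\in\{0,\dots,K\}$ be the template of point $n$, and let $s_k=|\{n:z_n=k\}|$. The posterior satisfies

$$\pi(dG,z)\propto Q(dG)\prod_nA_{nz_n}W_{z_n},\qquad \pi(z)\propto\prod_nA_{nz_n}\prod_kf_k(s_k). \tag{2}$$

Given $(G,z)$, each non-background point independently chooses a parent among the events of its template, in proportion to their weights. This defines a partition $\mathcal C$ of the non-background points. The Mecke formula gives, as in [7],

$$\pi(z,\mathcal C)\propto\prod_nA_{nz_n}\prod_{C\in\mathcal C}\kappa_{z(C)}(|C|), \tag{3}$$

where $z$ takes a single value $z(C)$ on each cluster. The expressions in (2) and (3) have the same normalizing constant.

Given $z$, the partition can be drawn exactly in polynomially many arithmetic operations. Indeed,

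$$f_k(j)=\sum_{i=1}^j\binom{j-1}{i-1}\kappa_k(i)f_k(j-i), \tag{4}$$

and the $i$-th summand is proportional to the probability that the first of $j$ points lies in a cluster of size $i$. One draws this size, chooses the other members uniformly, and repeats.

### 2.2 Collapsed Gibbs samplers

At each step, both samplers below choose $n$ uniformly at random.

The *template sampler* redraws $z_n$ from its full conditional under $\pi(z)$. At the end of the run it draws $\mathcal C$ using (4). It applies to any weight distribution.

The *partition sampler* is the random-scan form of the update in [2], for $\rho=\mathrm{Ga}(\alpha,\beta)$. In this case

$$\kappa_k(j)=\frac{\gamma_k\,\Gamma(j+\alpha)}{(1+\beta)^j\,\Gamma(1+\alpha)},\qquad \gamma_k=\alpha\Lambda_k=\ell_k\alpha\Big(\frac\beta{1+\beta}\Big)^\alpha. \tag{5}$$

It removes point $n$ and reinserts it in

- the background, with weight $(1+\beta)A_{n0}$;
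- a cluster $C$, with weight $|C|+\alpha$ times the predictive density of the point given $C$;
- a new cluster, with weight $\sum_{k\ge1}\gamma_kA_{nk}$.

These are the full conditionals of $\pi(\mathcal C)$.

We do not use the sequential urn scheme of [2, Theorem 2], which is not exact for $\alpha>0$. With one template, the odds that points 1 and 2 share a cluster change by the factor $(2+\alpha+\gamma_1)/(2+2\alpha+\gamma_1)$ between $N=2$ and $N=3$. This does not affect the validity of the Gibbs update.

The *singleton initialization* draws the $z_n$ independently, with probabilities proportional to $A_{nk}f_k(1)$, and gives each non-background point its own cluster.

## 3 Lower Bounds for Posterior Sampling

In this section all templates have the same rate $\ell$ and there is no background, so we drop the subscript $k$.

**Theorem 1.** *Under Assumption 1, fix $\ell$ and $\rho$ for which the count distribution is not log-concave. The following hold even for matrices $A$ whose number of nonzero entries per row and column is bounded in terms of $(\ell,\rho)$.*

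*(a) Unless NP = RP, no randomized polynomial-time algorithm, given a rational matrix $A$, returns a partition whose law is always within total variation distance $1/4$ of the posterior.*

*(b) There is $c=c(\ell,\rho)>0$ such that, for infinitely many $N$, some $N$-point instance and some initial distribution have the following property. Any sequence of posterior-invariant Markov transitions on partitions, each altering at most $cN$ of the current clusters, stays at total variation distance greater than $1/4$ from the posterior for $e^{cN}$ steps.*

A Gibbs update, a split and a merge each alter at most two current clusters, so part (b) covers any combination of them. Part (a) also covers tempering, reversible jump methods and any efficient initialization. Proofs are in Appendix A.

The main step is to build the switch described in the introduction. Choose $b\ge2$ with $a(b)a(b-2)>a(b-1)^2$. A *switch* consists of one hub template and $M$ leaf templates. Each leaf comes with $b$ data points. Their rows of $A$ have entry $1$ for that leaf, entry $\varepsilon$ for the hub, and zeros elsewhere.

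Summing over the assignments of these points in (2) and integrating out the leaves replaces the law $\mu$ of the hub's total weight by

$$\hat\mu(dw)=\frac{q(\varepsilon w)^M\mu(dw)}{Z_0},\qquad q(u)=\frac{\int(v+u)^b\mu(dv)}{f(b)}=\sum_{j=0}^b\frac{a(b-j)}{a(b)}\frac{u^j}{j!}, \tag{6}$$

where $Z_0$ normalizes $\hat\mu$. The violated inequality says precisely that $(\log q)''(0)>0$.

**Lemma 1.** *For every $\theta\in(0,1)$ there are an integer $M$ and a rational $\varepsilon>0$ such that the moments $F_j=\int w^j\hat\mu(dw)$ satisfy $F_1\le\theta F_3^{1/3}$ and $F_2\le\theta F_3^{2/3}$.*

A hub offered three further points therefore strongly prefers to take all of them or none. The lemma needs no regularity of $\rho$. Its proof superimposes two configurations of latent events, which costs little prior probability and gains exponentially in likelihood. The use of a two-phase gadget to prove hardness follows Sly [8]; a mean-field version for Ising models appears in [9].

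## 4 Rapid Mixing under Log-Concavity

Theorem 1 identifies the only obstruction. Write $t_{\rm rel}$ for the inverse spectral gap, measured in single-point updates.

**Theorem 2.** *Under Assumption 1, suppose that every $a_k$ is log-concave. For any templates, background and data with $N\ge2$:*

*(a) the template sampler has $t_{\rm rel}\le6N^3\log N$;*

*(b) for gamma weights, the partition sampler has $t_{\rm rel}\le9(1+\alpha^{-1})N^5\log N$.*

*From the singleton initialization, either sampler is within total variation distance $\delta\in(0,1)$ of the posterior after $\lceil t_{\rm rel}(N\log N+\log(1/\delta))\rceil$ steps.*

The bounds do not depend on $K$, the dimension or the values of the data. Given the moments $\kappa_k(j)$, each step takes polynomially many arithmetic operations in $N$ and $K$.

### 4.1 A variance inequality for the counts

By (2), the vector of counts has distribution

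$$\pi(s)\propto V(s)\prod_ka_k(s_k),\qquad V(s)=\partial_w^{\,s}\prod_n\Big(\sum_kA_{nk}w_k\Big),\qquad |s|=N. \tag{7}$$

A product of nonnegative linear forms is a Lorentzian polynomial [10]. If $j!\,a_k(j)$ were log-concave, we would be in the setting of strongly log-concave and ultra-log-concave distributions [11, 12]. For an NSP this sequence is strictly log-convex, since it is proportional to the moments of a nondegenerate law.

We use instead the Bochner method of Boudou et al. [13], which Chen and Liu [14] recently applied to down-up walks. Log-concavity of $a_k$ gives nonnegative curvature, and a bounded perturbation makes it positive. Below, $e_i$ is the $i$-th unit vector.

**Lemma 2.** *Under the hypotheses of Theorem 2, for all real functions $\varphi$ and $\psi$,*

$$\operatorname{Var}_\pi\varphi(s)\le eN\log N\;\mathbb E_\pi\sum_{i:s_i>0}s_i\big(\varphi(s)-\psi(s-e_i)\big)^2.$$

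### 4.2 From counts to partitions

For random elements $X$ and $Y$, let $R(X,Y)$ be the least $R\ge1$ such that

$$\operatorname{Var}g(X)\le R\;\mathbb E\operatorname{Var}(g(X)\mid Y)\quad\text{for all bounded }g.$$

Then $R=1/(1-\varrho^2)$, where $\varrho$ is the maximal correlation of $X$ and $Y$ (see [15]). In particular, $R(X,Y)=R(Y,X)$. For independent pairs $(X_k,Y_k)$, Witsenhausen's theorem [16] states that $R((X_k)_k,(Y_k)_k)=\max_kR(X_k,Y_k)$.

**Lemma 3.** *Under the hypotheses of Theorem 2, $R(G,z)\le6N^2\log N$.*

**Lemma 4.** *Take gamma weights and condition on $z$. Let $G_k$ be the latent events of template $k\ge1$, and let $\mathcal P_k$ be the partition of its $s_k$ points. Then $R(G_k,\mathcal P_k)\le(1+s_k/\Lambda_k)(1+s_k/\alpha)$.*

Given $G$, the points choose their parents independently. The Efron–Stein inequality therefore turns these two lemmas into spectral gaps.

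## 5 Locating the Threshold

### 5.1 Gamma, constant and heavy-tailed weights

Call $(\ell,\rho)$ *tractable* if its count distribution is log-concave, so that Theorem 2 applies. Otherwise call it *hard*, so that Theorem 1 applies.

**Corollary 3.** *Under Assumption 1 with common rate $\ell$:*

1. *Gamma weights are tractable if and only if $\ell\alpha(\beta/(1+\beta))^\alpha\ge1+\alpha$.*
2. *Constant weights $w$ are tractable if and only if $\ell\ge e^w$.*
3. *If $\int e^{tw}\rho(dw)=\infty$ for all $t>0$, every rate is hard.*

*Proof.* Equation (4) can be written $(j+1)a(j+1)=\sum_{i=0}^jr_i\,a(j-i)$, with $r_i=\kappa(i+1)/i!$. Hansen [17, Theorem 1] proved that, when $(r_i)$ is positive and log-concave, a positive solution of this recursion is log-concave if and only if $r_0^2\ge r_1$.

For gamma weights, $r_i/r_{i-1}=(i+\alpha)/(i(1+\beta))$ is decreasing, and $r_0=\gamma/(1+\beta)$ with $\gamma$ as in (5). For constant weights, $r_i/r_{i-1}=w/i$ and $r_0=\ell we^{-w}$. This proves the first two claims.

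A log-concave distribution has geometrically bounded tails. Hence $\mathbb Ee^{tW}=\sum_ja(j)(1+t)^j$ is finite for some $t>0$, which forces $\rho$ to have an exponential moment. ∎

### 5.2 Application: Sequences in neural spike trains

The lower bounds also apply with continuous event times. In the sequence model of [2], an event of type $k$ at time $m\in[0,T]$ emits spikes on neurons drawn from a type-specific distribution, at Gaussian times. Take zero latencies, a common width $\sigma$, no background, and gamma weights. Let each type occur at rate $\nu$ per unit time. As in [2], each impulse response has total mass one.

**Corollary 4.** *Fix $T,\sigma,\nu,\alpha,\beta>0$ with*

$$2\sqrt\pi\,\sigma\nu\,\alpha\Big(\frac\beta{1+\beta}\Big)^\alpha<1+\alpha.$$

*Conclusions (a) and (b) of Theorem 1 hold for this model when the types, neurons, neuron distributions and spikes form the input.*

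*Proof.* Scale $A$ so that its column sums are at most one. Let type $k$ choose neuron $n\le N$ with probability $A_{nk}$, and an extra neuron otherwise. Observe one spike at time $T/2$ on each of the first $N$ neurons.

Put $\phi(m)=\mathcal N(T/2;m,\sigma^2)$. Then (2) and (3) hold with $\tau$ equal to the image of $\nu\,dm\,e^{-w}\rho(dw)$ under $(m,w)\mapsto w\phi(m)$. The proof of Theorem 1 uses only these formulas, finiteness of $\tau$ and its moments, and failure of log-concavity of $f(j)/j!$.

Since $f(2)=\kappa(1)^2+\kappa(2)$, it suffices that $\kappa(1)^2<\kappa(2)$. We have

$$\frac{\kappa(1)^2}{\kappa(2)}=\frac{\nu\alpha}{1+\alpha}\Big(\frac\beta{1+\beta}\Big)^\alpha\frac{(\int_0^T\phi)^2}{\int_0^T\phi^2}.$$

With $t=T/(2\sigma)$, the last fraction equals $2\sqrt\pi\,\sigma\operatorname{erf}(t/\sqrt2)^2/\operatorname{erf}(t)$, which is at most $2\sqrt\pi\,\sigma$. ∎

## 6 Discussion

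For NSPs with finitely many templates, the worst-case complexity of posterior sampling is determined by the count distribution of one template. Wang et al. [2] suggest moving beyond independent gamma weights. As long as the weights remain independent, the same criterion applies to every replacement. For example, lognormal and Pareto weights are hard at every rate.

The tractable region requires templates that are expected to recur. For gamma weights with mean $\bar w$, the critical rate is $(1+1/\alpha)(1+\bar w/\alpha)^\alpha$. At $\bar w=30$ and $\alpha=9$, the values in the synthetic experiments of [2], it is about $6\times10^5$. At the same mean it is $62$ for $\alpha=1$ and about $16$ for $\alpha=0.2$. This is consistent with their observation that raising the variance of the weights helps the sampler.

Our lower bounds concern worst-case inputs with many templates. They do not show that the data sets of [2], or data drawn from the model, are hard. Our upper bounds assume finitely many templates, fixed hyperparameters and random scan, and we have not optimized their exponents. In particular, we do not claim that the condition in Corollary 4 is sharp.

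## Appendix A Proofs

### Proof of Lemma 1

Choose $u_0,\eta>0$ with $(\log q)''\ge\eta$ on $[0,2u_0]$. Since $q(0)=1$, integrating twice gives

$$q(u)q(v)\le e^{-\eta uv}q(u+v),\qquad 0\le u,v\le u_0. \tag{8}$$

Also, $q$ is increasing on $[0,\infty)$, so $Z_0\ge1$.

Set $\delta=\theta^3u_0/8$ and $I=\{w:\delta/2\le\varepsilon w\le u_0\}$. We first show that

$$\sup_{\varepsilon>0}\hat\mu(I)\to0\quad\text{as }M\to\infty. \tag{9}$$

Write $\mu=e^{-\Lambda}\sum_j\tau^{*j}/j!$, and let $\mu'$ be the sum of the terms with $j\le J=\lceil M/\sqrt{\log M}\rceil$. The remainder has mass at most $\Lambda^{J+1}/(J+1)!$. Its contribution to $\hat\mu(I)$ is at most $q(u_0)^M\Lambda^{J+1}/(J+1)!$, which tends to zero because $J\log J/M\to\infty$.

For the main part, the binomial theorem gives an inequality of measures,

$$\mu'*\mu'\le e^{-2\Lambda}\sum_{j\le2J}\frac{2^j}{j!}\tau^{*j}\le4^J\mu.$$

Together with (8), this yields

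$$\Big(\int_Iq(\varepsilon w)^M\mu'(dw)\Big)^2\le e^{-\eta\delta^2M/4}\int q(\varepsilon w)^M(\mu'*\mu')(dw)\le e^{-\eta\delta^2M/4}\,4^JZ_0.$$

Dividing by $Z_0^2\ge Z_0$ and using $J=o(M)$ proves (9).

Fix $M$ so that the supremum in (9) is at most $\delta/(4u_0)$. The moment $F_1$ is continuous in $\varepsilon$. It tends to $f(1)$ as $\varepsilon\to0$, and to $f(bM+1)/f(bM)>0$ as $\varepsilon\to\infty$. We can therefore choose $\varepsilon$ with $\varepsilon F_1=\delta$.

Under $\hat\mu$, the variable $u=\varepsilon w$ now has mean $\delta$. Values below $\delta/2$ contribute at most $\delta/2$ to this mean, and values in $[\delta/2,u_0]$ contribute at most $\delta/4$. Thus $\mathbb E[u;\,u>u_0]\ge\delta/4$, and

$$\frac{F_2}{F_1^2}=\frac{\mathbb Eu^2}{\delta^2}\ge\frac{u_0}{4\delta}=2\theta^{-3}.$$

By continuity, $F_1^2\le\theta^3F_2$ at a nearby rational $\varepsilon$. Cauchy–Schwarz then gives $F_2^4\le F_1^2F_3^2\le\theta^3F_2F_3^2$. Hence $F_2\le\theta F_3^{2/3}$, and in turn $F_1\le\theta^2F_3^{1/3}$. ∎

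### Proof of Theorem 1

Let $\mathcal S$ be a family of three-element subsets covering a set $U$, with each element in at most $\Delta$ subsets. For each $S\in\mathcal S$, create a switch from Lemma 1. For each element of $U$, add an *element point* whose row has entry $1$ at the hubs of the subsets containing it, and zeros elsewhere. Rows have at most $\max(\Delta,2)$ nonzero entries, and columns have at most $bM+3$.

Let $\zeta$ be an assignment of each element point to one of its hubs, and let $d_S$ be the number assigned to hub $S$. By (2) and (6), $\pi(\zeta)\propto\prod_SF_{d_S}$. Since $\sum_Sd_S=|U|$, we can write

$$\pi(\zeta)=\frac{\omega(\zeta)}Z,\qquad\omega(\zeta)=\prod_S\frac{F_{d_S}}{F_3^{d_S/3}}.$$

Call a hub *defective* if $d_S\in\{1,2\}$, and let $D(\zeta)$ be the number of defective hubs. Lemma 1 gives

$$\omega(\zeta)\le\theta^{D(\zeta)},\qquad\text{and}\qquad\omega(\zeta)=1\ \text{ if }D(\zeta)=0. \tag{10}$$

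By (3), the clusters of a given partition choose their templates independently, with probabilities proportional to $\prod_{n\in C}A_{nk}$.

**Part (a).** We use Petrank's gap theorem for bounded three-dimensional matching [18]. It provides constants $\Delta$ and $\xi>0$ for which it is NP-hard to distinguish two cases:

- $\mathcal S$ contains an exact cover of $U$;
- every disjoint subfamily covers at most $(1-\xi)|U|$ elements.

Choose $\theta$ with $\Delta\theta^{\xi/2}\le1/8$. The switch is a fixed finite object, so $A$ can be built in polynomial time.

Run the supposed sampler, rejecting if its output has posterior probability zero. Otherwise draw the templates of the clusters, and accept if $D(\zeta)<\xi|U|/2$. The template draws have rational probabilities and can be made with negligible error.

In the second case we never accept. The hubs with $d_S=3$ form a disjoint subfamily, so at least $\xi|U|$ elements are assigned to defective hubs.

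In the first case $Z\ge1$, so (10) gives

$$\pi(D\ge\xi|U|/2)\le\Delta^{|U|}\theta^{\xi|U|/2}\le1/8.$$

Allowing for the sampler's error of $1/4$, we accept with probability greater than $1/2$. Hence NP = RP.

**Part (b).** There is $h>0$ such that, for infinitely many $m$, some simple 3-regular bipartite graph with $m$ vertices per side has at least $h\min(|P|,|P^c|)$ edges leaving every vertex set $P$ (for example, by [19]). Take $m\ge24$. Let $U$ be the edges, and let $\mathcal S$ consist of the triples of edges meeting at a vertex. Then $N=(3+2bM)m$.

Let $X$ be the number of edges assigned to their left endpoint. By (10), $\pi(X=0)=\pi(X=3m)=1/Z$.

Suppose that $m\le X\le2m$. Let $P$ be the set of vertices all of whose edges are assigned to the left side, and define $P'$ likewise for the right side. The remaining vertices are exactly the defective ones, and no edge joins $P$ to $P'$. Counting endpoints gives $3(|P|+D)\ge2m$ and $3(|P'|+D)\ge2m$.

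If $D<m/3$, both $P$ and $P'$ have at least $m/3$ vertices, and expansion gives $3D\ge hm/3$. In all cases, then, $D\ge\xi'm$ with $\xi'=\min(1/3,h/9)$. There are $8^m$ assignments. Choosing $\theta$ with $8\theta^{\xi'}\le e^{-1}$, we obtain

$$\pi(m\le X\le2m)\le e^{-m}/Z. \tag{11}$$

We now transfer this bottleneck to partitions. If an element point is not a singleton, its cluster determines its hub, because the graph is simple. Singleton element points choose their endpoints by independent fair coins. Thus each element point contributes $0$, $\frac12$ or $1$ to $Y=\mathbb E[X\mid\mathcal C]$, according to its own cluster, and $\operatorname{Var}(X\mid\mathcal C)\le3m/4$.

Divide the partitions into

$$\mathcal A_-=\{Y<5m/4\},\qquad\mathcal A_0=\{5m/4\le Y\le7m/4\},\qquad\mathcal A_+=\{Y>7m/4\}.$$

By Chebyshev's inequality, $|X-Y|\le m/4$ with conditional probability at least $1/2$. So (11) gives $\pi(\mathcal A_0)\le2e^{-m}/Z$. Moreover, $X=0$ implies $Y\le3m/2$, and $X=3m$ implies $Y\ge3m/2$. Therefore

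$$\pi(\mathcal A_\pm)\ge1/Z-\pi(\mathcal A_0)\ge1/(2Z).$$

A cluster contains at most three element points. A transition altering at most $m/6$ clusters thus changes $Y$ by at most $m/2$, and cannot jump over $\mathcal A_0$.

Start from $\pi$ conditioned on the less probable of $\mathcal A_-$ and $\mathcal A_+$, which has mass at most $1/2$. By invariance, the law at every later time is at most $2Z\pi$. The probability of leaving the starting set within $t$ steps is therefore at most $4te^{-m}$. The total variation distance exceeds $1/4$ whenever $t<e^m/16$. Taking $c=1/(6(3+2bM))$ completes the proof. ∎

### Proof of Lemma 2

We use one fact from [10]. A product of nonnegative linear forms is Lorentzian, so the Hessian of each of its quadratic partial derivatives has at most one positive eigenvalue. By (7), this applies to

$$H_{ij}=V(v+e_i+e_j)\qquad\text{for each count vector }v\text{ with }|v|=N-2. \tag{12}$$

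**Perturbation.** Put $\epsilon=1/(N\log N)\le1$, $\tilde a_k(j)=a_k(j)/(j!)^\epsilon$ and $\tilde a(s)=\prod_k\tilde a_k(s_k)$. Rescale $V$ so that $\tilde\pi(s)=V(s)\tilde a(s)$ is a probability distribution.

The factor $\prod_k(s_k!)^{-\epsilon}$ lies in $[e^{-1},1]$, and a variance is the minimum mean squared deviation from a constant. It therefore suffices to prove the lemma for $\tilde\pi$ with constant $1/\epsilon$. All expectations in the rest of this proof are under $\tilde\pi$, unless stated otherwise.

Define $r_k(0)=0$ and $r_k(j)=\tilde a_k(j-1)/\tilde a_k(j)$. Log-concavity gives $r_k(j-1)/r_k(j)\le(1-1/j)^\epsilon\le1-\epsilon/j$. That is,

$$r_k(j)-r_k(j-1)\ge\epsilon\,r_k(j)/j,\qquad j\ge1. \tag{13}$$

**An auxiliary generator.** Let $g$ be a function on the support of $\tilde\pi$. For $|m|=N-1$, let $\bar g(m)$ be the average of the values $g(m+e_i)$ with weights $V(m+e_i)$, or zero if all these weights vanish. Set

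$$D_ig(s)=g(s)-\bar g(s-e_i),\qquad\mathcal Lg(s)=\sum_ir_i(s_i)D_ig(s),$$

omitting terms with $s_i=0$ here and below.

We have $\tilde\pi(s)r_i(s_i)=V(s)\tilde a(s-e_i)$ and $\sum_iV(m+e_i)D_ig(m+e_i)=0$. Hence, for every $\psi$,

$$\mathbb E[\varphi\,\mathcal Lg]=\mathbb E\sum_ir_i(s_i)\big(\varphi(s)-\psi(s-e_i)\big)D_ig(s). \tag{14}$$

Taking $\psi=\bar\varphi$ shows that $\mathcal L$ is self-adjoint. It also shows that $\mathcal Lg=0$ only if $g$ is unchanged by every move $s\mapsto s-e_i+e_j$ within the support. These moves connect the support, since one feasible $z$ can be changed into another one coordinate at a time. So the kernel of $\mathcal L$ consists of the constants, and we may choose $g$ with $\mathcal Lg=\varphi-\mathbb E\varphi$.

**The Bochner identity.** Expanding the square gives

$$\mathbb E(\mathcal Lg)^2=\mathbb E\sum_{i,j}r_i(s_i)\,r_j(s_j-\delta_{ij})\,D_ig\,D_jg+\mathbb E\sum_ir_i(s_i)\big(r_i(s_i)-r_i(s_i-1)\big)(D_ig)^2. \tag{15}$$

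The first term on the right equals

$$\sum_{|v|=N-2}\tilde a(v)\sum_{i,j}H_{ij}(g_{ij}-u_j)(g_{ij}-u_i),$$

where $g_{ij}=g(v+e_i+e_j)$ and $u_i=\bar g(v+e_i)$.

Each inner sum is nonnegative. To see this, fix $v$ with $H\ne0$, and draw $(I,J)$ with probabilities proportional to $H$. Then $u_I=\mathbb E_H[g_{IJ}\mid I]$, and likewise for $J$. Subtracting a constant from $g$, we may assume $\mathbb E_Hu_I=0$. Direct expansion gives

$$\mathbb E_H[(g_{IJ}-u_I)(g_{IJ}-u_J)]=\mathbb E_H(g_{IJ}-u_I-u_J)^2-\mathbb E_H[u_Iu_J].$$

Now $u^\top H\mathbf 1=0$ and $\mathbf 1^\top H\mathbf 1>0$. Since $H$ has at most one positive eigenvalue, $u^\top Hu\le0$, which proves the claim.

By (13) and (15),

$$\operatorname{Var}\varphi=\mathbb E(\mathcal Lg)^2\ge\epsilon\,\mathbb E\sum_i\frac{r_i(s_i)^2}{s_i}(D_ig)^2.$$

The left side of (14) also equals $\operatorname{Var}\varphi$. Applying Cauchy–Schwarz to its right side gives

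$$(\operatorname{Var}\varphi)^2\le\frac{\operatorname{Var}\varphi}\epsilon\;\mathbb E\sum_is_i\big(\varphi(s)-\psi(s-e_i)\big)^2.\qquad∎$$

### Proof of Lemma 3

By (2), the law of $G$ given $z$ is

$$Q_s(dG)=Q(dG)\prod_k\frac{W_k^{s_k}}{f_k(s_k)}.$$

This formula defines a probability law for every nonnegative integer vector $s$, whatever its sum. For bounded $h$, let $\varphi(s)$ and $\mathsf v(s)$ be the mean and variance of $h(G)$ under $Q_s$.

The density $dQ_{s+e_j}/dQ_s$ has mean one under $Q_s$. By log-concavity, its second moment is

$$\frac{f_j(s_j)f_j(s_j+2)}{f_j(s_j+1)^2}\le\frac{s_j+2}{s_j+1}\le2.$$

Cauchy–Schwarz gives $(\varphi(s+e_j)-\varphi(s))^2\le\mathsf v(s)$. Passing through $m+e_i+e_j$, we obtain

$$\big(\varphi(m+e_i)-\varphi(m+e_j)\big)^2\le2\mathsf v(m+e_i)+2\mathsf v(m+e_j).$$

For $|m|=N-1$, put $c_i=(m_i+1)\pi(m+e_i)$. If these weights are not all zero, let $\psi(m)$ be the corresponding weighted mean of the $\varphi(m+e_i)$. Then

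$$\sum_ic_i\big(\varphi(m+e_i)-\psi(m)\big)^2=\frac{\sum_{i,j}c_ic_j\big(\varphi(m+e_i)-\varphi(m+e_j)\big)^2}{2\sum_ic_i}\le2\sum_ic_i\,\mathsf v(m+e_i).$$

Summed over $m$, the right side is $2N\,\mathbb E_\pi\mathsf v(s)$. Lemma 2 now yields

$$\operatorname{Var}h(G)=\mathbb E\mathsf v+\operatorname{Var}\varphi\le(1+2eN^2\log N)\,\mathbb E\mathsf v\le6N^2\log N\;\mathbb E\operatorname{Var}(h(G)\mid z).\qquad∎$$

### Proof of Lemma 4

Drop the subscript $k$ and write $j=s_k$. The case $j=0$ is trivial. Let $(x)_j$ denote the rising factorial.

For $j\ge1$, the number $L$ of latent events has probabilities proportional to $\Lambda^L(L\alpha)_j/L!$. Given $L$, list the events in random order. Their normalized weights $p$ follow $\mathrm{Dir}(\alpha,\dots,\alpha)$, independently of their total, and the $j$ parents are independent draws from $p$.

**Conditioning on $L$.** We use the polynomial eigenvalue method of [20]. The operator

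$$h\mapsto\mathbb E\big[\,\mathbb E[h(p)\mid\text{parents}]\mid p\,\big]$$

has range in the polynomials of degree at most $j$ in $p_1,\dots,p_{L-1}$. By the Dirichlet and multinomial moment formulas, it sends a monomial of degree $d$ to

$$\frac{j(j-1)\cdots(j-d+1)}{(j+L\alpha)_d}$$

times itself, plus terms of lower degree. The squared maximal correlation between $p$ and the parents is the largest eigenvalue on mean-zero functions, so it is at most $j/(j+L\alpha)$. Since $L\ge1$, every function $g$ of $\mathcal P$ satisfies

$$\mathbb E\operatorname{Var}(g\mid L)\le(1+j/\alpha)\,\mathbb E\operatorname{Var}(g\mid G). \tag{16}$$

**Varying $L$.** Let $B=|\mathcal P|$. The joint law of $(L,\mathcal P)$ is proportional to

$$\frac{\Lambda^L}{(L-B)!}\prod_{C\in\mathcal P}(\alpha)_{|C|}.$$

Thus $L=B+E$, where $E\sim\mathrm{Po}(\Lambda)$ is independent of $\mathcal P$, as observed in [2]. The generating function of $B$ is consequently proportional to the degree-$j$ polynomial $P_j$ defined by

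$$P_j(x)e^{\Lambda x}=\prod_{i=0}^{j-1}(\alpha x\partial_x+i)\,e^{\Lambda x}.$$

Following Harper [21], we show by induction that $P_i$ has $i$ distinct nonpositive roots, one of which is zero. This holds for $P_1=\alpha\Lambda x$. If it holds for $P_i$, then $|x|^{i/\alpha}P_i(x)e^{\Lambda x}$ vanishes at those roots and at $-\infty$. Rolle's theorem gives $i$ distinct negative roots of $P_{i+1}$. Also $P_{i+1}(0)=iP_i(0)=0$.

Hence $B$ is distributed as a sum of independent Bernoulli variables $B_1,\dots,B_j$. For any $\chi$, with $\nabla\chi(t)=\chi(t+1)-\chi(t)$, the Efron–Stein inequality gives

$$\operatorname{Var}\chi(B)\le\sum_i\mathbb E\big[(\nabla\chi(B))^2;\,B_i=0\big]\le j\,\mathbb E(\nabla\chi(B))^2.$$

Take $\chi(t)=\mathbb Eh(t+E)$ for bounded $h$. Then $\nabla\chi(t)=\operatorname{Cov}(h(t+E),E)/\Lambda$, so $(\nabla\chi(t))^2\le\operatorname{Var}h(t+E)/\Lambda$. The law of total variance gives $R(L,\mathcal P)\le1+j/\Lambda$.

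By symmetry, $\operatorname{Var}g\le(1+j/\Lambda)\,\mathbb E\operatorname{Var}(g\mid L)$. Combining this with (16) proves the lemma. ∎

### Proof of Theorem 2

Write $R_1=6N^2\log N$.

**Part (a).** Given $G$, the $z_n$ are independent. Lemma 3, symmetry of $R$ and the Efron–Stein inequality give

$$\operatorname{Var}g(z)\le R_1\sum_n\mathbb E\operatorname{Var}(g\mid G,z_{-n})\le R_1\sum_n\mathbb E\operatorname{Var}(g\mid z_{-n}).$$

The last sum is $N$ times the Dirichlet form of the template sampler. Hence $t_{\rm rel}\le NR_1$.

**Part (b).** The inequality $a_k(1)^2\ge a_k(0)a_k(2)$ is equivalent to $\gamma_k\ge1+\alpha$, so $\Lambda_k>1$. Given $z$, the pairs $(G_k,\mathcal P_k)$ are independent. Set $R_2=(1+N)(1+N/\alpha)$. Lemmas 3 and 4 and Witsenhausen's theorem give

$$\operatorname{Var}h(G)\le R_1\,\mathbb E\operatorname{Var}(h\mid z)\le R_1R_2\,\mathbb E\operatorname{Var}(h\mid z,\mathcal C).$$

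By symmetry, $\operatorname{Var}g(\mathcal C)\le R_1R_2\,\mathbb E\operatorname{Var}(g\mid G)$.

Given $G$, the parents are independent, where the background counts as a parent. The parents of the points other than $n$ determine the restriction $\mathcal C_{-n}$ of the partition to those points. Efron–Stein therefore gives

$$\operatorname{Var}g(\mathcal C)\le R_1R_2\sum_n\mathbb E\operatorname{Var}(g\mid\mathcal C_{-n}).$$

It follows that $t_{\rm rel}\le NR_1R_2\le9(1+\alpha^{-1})N^5\log N$.

**Initialization.** By (3) and $\kappa_k(1)=f_k(1)$, the singleton initialization is the posterior conditioned on all clusters being singletons. Log-concavity gives $f_k(j)\le j!\,f_k(1)^j$. Comparing (2) with (3) shows that this event has probability at least $1/N!$. The initial density with respect to the posterior is therefore at most $N!$.

Both transition operators are averages of orthogonal projections, so their spectra are nonnegative. After $t$ steps, the total variation distance is at most $\frac12\sqrt{N!}\,e^{-t/t_{\rm rel}}$. The final exact draw of $\mathcal C$ in the template sampler cannot increase this distance. ∎
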